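# Exact Decay Rates Certified by Polynomial and Logarithmic Lyapunov Functionals for a Boundary-Damped Uniform Beam

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-definite programming methods for linear 1-D PDEs search for quadratic Lyapunov functionals built from a polynomial multiplier and a piecewise polynomial kernel. We compute the supremum of the decay rates that such functionals, of any degree, certify for a uniform Euler–Bernoulli beam which is hinged or clamped at one end and has force and moment dampers at the other. Without distributed damping the supremum is $\min\{\omega^\star,2b,2c\}$, where $\omega^\star$ is the true decay rate, $b$ is the force gain and $1/c$ is the moment gain. Bounded multipliers with square-integrable kernels do no better, unless the kernel has at least logarithmic growth at the corner associated with the damped end. We find the exact trade-off between this growth and the certified rate. Adding one fixed logarithmic kernel to the polynomial class gives certificates for every rate below $\omega^\star$. In particular, the exponential stability of the cantilever with only a moment damper has no certificate with a bounded kernel, and we give an explicit certificate with a logarithmic one.

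## I. INTRODUCTION

Lyapunov analysis of a Partial Differential Equation (PDE) becomes a Semi-Definite Program (SDP) once a finitely parameterized class of Lyapunov Functionals (LFs) and a positivity test are fixed. Gahlawat and Valmorbida [1], building on [2], [3], use the sum of a single integral with a polynomial weight and a double integral with a piecewise polynomial kernel. The same class underlies the partial integral equation framework [4], [5]. The numerical evidence in [1], [4] shows little or no conservatism.

One of the tests in [1] is a beam with two boundary dampers, whose gains are reciprocals of each other. We ask what these functionals can prove when the gains are not matched in this way.

Much is known about the beam itself. When a force damper is present, Chen, Delfour, Krall and Payre [6] proved exponential stability with energy multipliers, and the resulting functionals are of the above type. For a cantilever with only a moment damper, Chen, Krantz, Ma, Wayne and West [7] found the multiplier method ineffective and used resolvent estimates instead. Guo and Yu [8] obtained stability from a Riesz basis of generalized eigenfunctions. The Lyapunov argument in [9] gives a rate independent of the solution when viscous damping is present. For $2\times2$ hyperbolic systems, Bastin and Coron [10] characterized when a weighted $\mathcal L_2$ norm can serve as an LF. We know of no corresponding result for beams and double-integral functionals, nor of a closed-form LF for the system in [7].

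### A. Contribution

We treat a uniform beam, hinged or clamped at the undamped end, with a polynomial viscous coefficient of arbitrary sign. For this system we prove the following.

1. The best rate certified by polynomial functionals is the smaller of the true rate and an explicit threshold. The threshold never causes a loss when the gains are matched as in [1].
2. A square-integrable kernel can exceed the threshold only by being singular at one corner. The least possible singularity is logarithmic, and we find its coefficient.
3. One fixed logarithmic kernel, added to the polynomial class, removes the loss.

These results concern the existence of LFs. The upper bounds therefore apply to every SDP that searches these classes, at every degree. We do not claim that a particular sum-of-squares parameterization finds all the functionals that we construct.

### B. Outline

Section II states the problem. Section III bounds the rate that a functional can certify, and Section IV constructs functionals that approach the bound. Section V gives the main result and applies it to three examples. Three technical proofs are in the Appendix.

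### C. Notation

Let $\Delta=[0,1]^2$, and for $(x,y)\in\Delta$ let $r=\sqrt{x^2+y^2}$. The spaces $\mathcal L_2$ and $\mathcal H^2$ are taken on $[0,1]$, as are integrals written without limits. The $\mathcal L_2$ norm is $\|\cdot\|$, and the inner product $\langle\cdot,\cdot\rangle$ is linear in its first argument. Primes denote spatial derivatives and bars denote complex conjugates. We set
$$J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad \zeta=\begin{bmatrix}1\\ i\end{bmatrix},$$
so that $J\zeta=i\zeta$, $\zeta^T\zeta=0$ and $|\zeta|^2=2$.

## II. PROBLEM STATEMENT

Let $v$ solve $\partial_t^2v+\partial_x^4v+\gamma(x)\partial_tv=0$, where $\gamma$ is a real polynomial. As in [1], the state is $w=(m,p)^T$, with bending moment $m=\partial_x^2v$ and velocity $p=\partial_tv$. Then
$$\partial_tw=\mathcal Aw:=Jw''-\Gamma w,\qquad \Gamma=\operatorname{diag}(0,\gamma).\tag{1}$$
Given $b,c\ge0$, the domain $\mathcal B$ of $\mathcal A$ consists of the $w\in\mathcal H^2$ with
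$$p'(0)=c\,m(0),\qquad m'(0)=-b\,p(0),\tag{2}$$
and with one of the following two sets of conditions, fixed throughout:
$$p(1)=m(1)=0\ \text{ (hinged)},\qquad p(1)=p'(1)=0\ \text{ (clamped)}.\tag{3}$$
With $D=\operatorname{diag}(c,b)$, condition (2) reads $Jw'(0)=Dw(0)$. Integration by parts gives, for complex $\phi,\psi\in\mathcal B$,
$$-\langle\mathcal A\phi,\psi\rangle-\langle\phi,\mathcal A\psi\rangle=2\,\overline{\psi(0)}^TD\phi(0)+2\langle\Gamma\phi,\psi\rangle.\tag{4}$$

The adjoint is $\mathcal A^*g=-Jg''-\Gamma g$, and its domain $\mathcal B^*$ is obtained from $\mathcal B$ by replacing $D$ with $-D$. For $\gamma=0$ both operators are dissipative. By the Lumer–Phillips and bounded perturbation theorems [11], $\mathcal A$ generates a $C_0$-semigroup on $\mathcal L_2$. Its decay rate is
$$\omega^\star=\sup\Big\{\omega\in\mathbb R:\ \sup_{t\ge0}e^{\omega t}\|e^{t\mathcal A}\|<\infty\Big\}.$$

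*Example 1:* The **hinged beam with two dampers** has $\gamma=0$ and $b,c>0$. The beam tested in [1, Example 3] is the case $b=c$.

*Example 2:* The **cantilever with a moment damper** of [7] is clamped, with $\gamma=0$, $b=0$ and $c>0$.

*Example 3:* The **anti-damped beam** has $\gamma\equiv-\lambda<0$, $c>0$ and either condition in (3).

We study the functionals
$$V(w)=\tfrac12\langle\mathcal Pw,w\rangle=\tfrac12\int w(x)^TT(x)w(x)\,dx+\tfrac12\int_\Delta w(x)^TK(x,y)w(y)\,d\Delta.\tag{5}$$
Here $T=T^T$ is real, measurable and bounded, and $K(x,y)=K(y,x)^T$ is real and square integrable. We write $\mathcal K$ for the integral operator with kernel $K$. We call $V$ *polynomial* if $T$ is a polynomial and $K$ is a polynomial on each of the triangles $x>y$ and $x<y$. These are the functionals of [1]. The energy is $E(w)=\frac12\|w\|^2$.

For real $w\in\mathcal B$ put $\dot V(w)=\langle\mathcal Pw,\mathcal Aw\rangle$. We say that $V$ *certifies the rate* $\delta\in\mathbb R$ if, for some $\mu>0$,
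$$V(w)\ge\mu\|w\|^2\ \text{ on }\mathcal L_2,\qquad \dot V(w)+2\delta V(w)\le0\ \text{ on }\mathcal B.\tag{6}$$
For $\delta>0$ these are the conditions of [1, Theorem 1]. They imply $V(e^{t\mathcal A}w)\le e^{-2\delta t}V(w)$, and hence $\delta\le\omega^\star$.

For a certificate $V$ we define the *corner index*
$$\ell(V)=\frac1{\|T\|_\infty}\ \operatorname*{ess\,lim\,sup}_{r\to0}\ \frac{|K_{12}(x,y)|}{\log(1/r)}\in[0,\infty],$$
where $\|T\|_\infty$ is the essential supremum of the spectral norm of $T$. The index is zero if $K$ is bounded, and in particular if $V$ is polynomial.

**Problem:** Find the supremum $\delta_{\rm poly}$ of the rates certified by polynomial functionals. More generally, find the supremum $\delta_\ell$ of the rates certified by functionals (5) with $\ell(V)\le\ell$.

The answer involves the numbers
$$\gamma_0=\tfrac12\int\gamma,\qquad \omega_{\rm p}=\gamma_0+2\min\{b,c\},\qquad \omega_\infty=\gamma_0+b+c=\omega_{\rm p}+|c-b|.$$

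## III. AN UPPER BOUND ON CERTIFIED RATES

In this section states are complex. The inequalities (6) extend to them, with $\dot V=\operatorname{Re}\langle\mathcal Pw,\mathcal Aw\rangle$, by adding the inequalities for the real and imaginary parts. We first show that there is no freedom in the choice of $T$.

**Lemma 1.** *If $V$ certifies some rate, then $T(x)=\tau I$ almost everywhere, for a constant $\tau>0$.*

*Proof.* Take a real $\chi\in C_c^\infty(0,1)$, a vector $\xi\in\mathbb R^2$ and $\theta>0$. The function $w_k(t)=\chi(x)e^{ikx}e^{-k^2tJ}\xi$ lies in $\mathcal B$ and satisfies $\|\partial_tw_k-\mathcal Aw_k\|=O(k)$. At $t=\theta/k^2$, Duhamel's formula gives $e^{t\mathcal A}w_k(0)=w_k(t)+O(1/k)$.

Both $w_k(0)$ and $w_k(t)$ tend weakly to zero, so the compact operator $\mathcal K$ contributes nothing in the limit. The inequality $V(e^{t\mathcal A}w_k(0))\le e^{-2\delta t}V(w_k(0))$ therefore yields
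$$(e^{-\theta J}\xi)^TT_\chi(e^{-\theta J}\xi)\le\xi^TT_\chi\xi,\qquad T_\chi=\int\chi^2T.$$
Since $e^{-\theta J}$ is an arbitrary rotation, $T_\chi$ is a multiple of $I$. As $\chi$ is arbitrary, $T(x)=\tau(x)I$.

Next let $a\ne0$ be such that $\chi(\cdot-a)$ is also supported in $(0,1)$. Use $w_k(t)=\chi(x-2kt)e^{i(kx-k^2t)}\zeta$, for which $\|\partial_tw_k-\mathcal Aw_k\|=O(1)$. Take $t=a/(2k)$, where $k$ has the sign of $a$ and $|k|\to\infty$. The same argument gives
$$\int\tau(x)\chi(x-a)^2dx\le\int\tau(x)\chi(x)^2dx.$$
Exchanging the two translates gives equality, so $\tau$ takes the same value at all its Lebesgue points. Finally, the first inequality in (6), applied to a weakly null sequence of unit vectors, gives $\tau\ge2\mu$. ∎

We will test (6) on approximate eigenfunctions. Let
$$k_n=(n-\tfrac12)\pi\ \text{ (hinged)},\qquad k_n=(n-\tfrac14)\pi\ \text{ (clamped)},\qquad \Pi_\epsilon(x)=\frac{\epsilon}{\pi(\epsilon^2+x^2)}.$$
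The next lemma is proved in the Appendix.

**Lemma 2.** *There are $\phi_n\in\mathcal B$, defined for large $n$, such that the following hold for every sufficiently large $N$.*

*(a) The sequence $\mathcal A\phi_n+ik_n^2\phi_n$ is bounded in $\mathcal L_2$, $\phi_n(0)\to\zeta$, and $\|\phi_n-\cos(k_nx)\zeta\|\to0$.*

*(b) Adding finitely many elements of $\mathcal B$ to $\{\phi_n,\bar\phi_n:n\ge N\}$ gives a family $\mathcal F$ such that $\sum_{\phi\in\mathcal F}\|\phi-\hat\phi\|^2\le\frac14$ for some orthonormal basis $(\hat\phi)_{\phi\in\mathcal F}$ of $\mathcal L_2$.*

*(c) If $u_\epsilon=\sum_{n\ge N}e^{-\epsilon k_n}\phi_n$, then $\|u_\epsilon-\Pi_\epsilon\zeta\|$ is bounded for $0<\epsilon\le1$.*

**Theorem 1.** *If a functional (5) certifies the rate $\delta$ for (1)–(3), then*
$$\delta\le\omega_{\rm p}+\frac\pi2\,\ell(V).$$

*Proof.* We may assume that $\delta>\omega_{\rm p}$ and $\ell(V)<\infty$. By Lemma 1 we may rescale $V$ so that $\mathcal P=I+\mathcal K$. By (6), the Hermitian form
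$$Q(\phi,\psi)=-\langle\mathcal A\phi,\mathcal P\psi\rangle-\langle\mathcal P\phi,\mathcal A\psi\rangle-2\delta\langle\mathcal P\phi,\psi\rangle$$
is non-negative on $\mathcal B$. Hence
$$|Q(\phi,\psi)|\le\tfrac12Q(\phi,\phi)+\tfrac12Q(\psi,\psi).\tag{7}$$

For $\phi\in\mathcal F$, let $\Lambda_\phi$ be $k_n^2$ if $\phi=\phi_n$, $-k_n^2$ if $\phi=\bar\phi_n$, and $0$ otherwise. Then $\mathcal A\phi+i\Lambda_\phi\phi$ is bounded over $\mathcal F$. Using (4), we obtain for $\phi,\psi\in\mathcal F$
$$\begin{aligned}Q(\phi,\psi)={}&2\,\overline{\psi(0)}^TD\phi(0)+2\langle(\Gamma-\delta)\phi,\psi\rangle\\&+i(\Lambda_\phi-\Lambda_\psi)\langle\mathcal K\phi,\psi\rangle+O(\|\mathcal K\phi\|+\|\mathcal K\psi\|).\end{aligned}\tag{8}$$
We will bound $\operatorname{Im}\langle\mathcal Ku_\epsilon,\bar u_\epsilon\rangle$ in absolute value from below using (7), and from above using the corner index.

*Step 1: the lower bound.* By Lemma 2(a), $\phi_n$ tends weakly to zero, so $\|\mathcal K\phi_n\|\to0$. Equation (8) gives
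$$Q(\phi_n,\phi_n)=Q(\bar\phi_n,\bar\phi_n)=2(\omega_\infty-\delta)+o(1).$$
Put $a_{jn}=\langle\mathcal K\phi_j,\bar\phi_n\rangle$. Since $\zeta^TD\zeta=c-b$ and $\zeta^T(\Gamma-\delta)\zeta=-\gamma$, we also have, as $\min\{j,n\}\to\infty$,
$$Q(\phi_j,\bar\phi_n)=2(c-b)-2\int\gamma\cos(k_jx)\cos(k_nx)\,dx+i(k_j^2+k_n^2)a_{jn}+o(1).$$
The integral is $O(1/(1+|j-n|))$ by integration by parts.

Choose $\varsigma\in\{1,-1\}$ with $\varsigma(c-b)=|c-b|$, and fix $d$ with $0<d<\delta-\omega_{\rm p}$. Bound $\varsigma\operatorname{Re}Q(\phi_j,\bar\phi_n)$ by (7), and note that $|c-b|-(\omega_\infty-\delta)=\delta-\omega_{\rm p}$. For a constant $C$ and a sufficiently large $N$, which we now fix, this gives
$$\varsigma\,(k_j^2+k_n^2)\operatorname{Im}a_{jn}\ge2d-\frac C{1+|j-n|},\qquad j,n\ge N.\tag{9}$$

The series $\sum_{j,n}(1+|j-n|)^{-1}(k_j^2+k_n^2)^{-1}$ converges, because the sum over $n\le j$ is $O(j^{-2}\log j)$. Comparison with an integral, evaluated in polar coordinates, gives as $\epsilon\to0$
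$$\sum_{j,n\ge N}\frac{e^{-\epsilon(k_j+k_n)}}{k_j^2+k_n^2}\ge\frac1{\pi^2}\int_{k_N}^\infty\!\int_{k_N}^\infty\frac{e^{-\epsilon(t_1+t_2)}}{t_1^2+t_2^2}\,dt_1dt_2\ge\frac1{2\pi}\log\frac1\epsilon-O(1).$$
Summing (9) against these weights, we conclude that
$$\varsigma\operatorname{Im}\langle\mathcal Ku_\epsilon,\bar u_\epsilon\rangle\ge\frac d\pi\log\frac1\epsilon-O(1).\tag{10}$$

*Step 2: $\mathcal Ku_\epsilon$ is bounded in $\mathcal L_2$.* By (8), $Q(\phi,\phi)$ is bounded over $\mathcal F$. Then (7) and (8) imply
$$|\Lambda_\phi-\Lambda_\psi|\,|\langle\mathcal K\phi,\psi\rangle|\le C,\qquad\phi,\psi\in\mathcal F.$$
We have $\sum_{j\ne n}|k_j^2-k_n^2|^{-1}=O(n^{-1}\log n)$ and $\sum_j(k_j^2+k_n^2)^{-1}=O(n^{-1})$. Hence, uniformly in $\epsilon$,
$$|\langle\mathcal Ku_\epsilon,\phi_n\rangle|+|\langle\mathcal Ku_\epsilon,\bar\phi_n\rangle|\le C\Big(\|\mathcal K\phi_n\|+\frac{\log n}n\Big).$$
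The right side is square summable by Lemma 2(b), since $\mathcal K$ is Hilbert–Schmidt. For each of the finitely many other $\psi\in\mathcal F$ we have $|\langle\mathcal Ku_\epsilon,\psi\rangle|\le C\sum_jk_j^{-2}$.

Lemma 2(b) and the triangle inequality give $\|f\|^2\le4\sum_{\psi\in\mathcal F}|\langle f,\psi\rangle|^2$ for every $f\in\mathcal L_2$. Therefore $\|\mathcal Ku_\epsilon\|=O(1)$.

*Step 3: the upper bound.* Let $\ell'>\ell(V)$. Choose $r_0\in(0,\frac12)$ such that $|K_{12}|\le\ell'\log(1/r)$ almost everywhere on $[0,r_0]^2$. Let $u_\epsilon^0$ equal $\Pi_\epsilon\zeta$ on $[0,r_0]$ and zero elsewhere.

By Lemma 2(c), $\|u_\epsilon-u_\epsilon^0\|=O(1)$. Step 2 then gives $\|\mathcal Ku_\epsilon^0\|=O(1)$. As $\mathcal K$ is real and self-adjoint, it follows that
$$\langle\mathcal Ku_\epsilon,\bar u_\epsilon\rangle=\langle\mathcal Ku_\epsilon^0,\bar u_\epsilon^0\rangle+O(1).$$
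Now $\operatorname{Im}\zeta^TK(x,y)\zeta=K_{12}(x,y)+K_{12}(y,x)$. Using $r\ge x$ and $\int_0^\infty\Pi_\epsilon=\frac12$, we get
$$|\operatorname{Im}\langle\mathcal Ku_\epsilon^0,\bar u_\epsilon^0\rangle|\le\ell'\int_0^{r_0}\Pi_\epsilon(x)\log\frac1x\,dx\le\frac{\ell'}2\log\frac1\epsilon+O(1),$$
where the last step uses the substitution $x=\epsilon t$.

Comparison with (10) gives $d\le\pi\ell'/2$. Letting $d\uparrow\delta-\omega_{\rm p}$ and $\ell'\downarrow\ell(V)$ proves the theorem. ∎

## IV. CONSTRUCTION OF CERTIFICATES

States are real in this section. Our certificates add three terms to the energy: a classical multiplier, a logarithmic kernel and a polynomial correction of finite rank. By (4),
$$\dot E=-c\,m(0)^2-b\,p(0)^2-\int\gamma p^2.\tag{11}$$

Given $m\in\mathcal L_2$, let $z$ solve $z''=m$ and $z(1)=0$, with $z'(0)=0$ in the hinged case and $z'(1)=0$ in the clamped case. Put $\nu=1$ in the hinged case and $\nu=0$ in the clamped case. For polynomials $q,h$ with $q(1)=0$, define
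$$M_{q,h}(w)=\int(2qz'+hz)\,p.$$
This is a polynomial functional with $T=0$, of the kind used in [6]. We verify its derivative in the Appendix.

**Lemma 3 (Multiplier identity).** *Let $g=2qz'+hz$ and $u=(2q'+h)z'+h'z$. For all $w\in\mathcal B$,*
$$\begin{aligned}\dot M_{q,h}={}&-q(0)|w(0)|^2+\int(h-q')p^2-\int(h+3q')m^2\\&+\nu p'(0)\int\big((1-x)h-2q\big)p+g(0)m'(0)-u(0)m(0)\\&-\int\big(2(q''+h')z'+h''z\big)m-\int\gamma gp.\end{aligned}$$

The term $q(0)|w(0)|^2$ weighs $m(0)^2$ and $p(0)^2$ equally, so the smaller of the two coefficients in (11) limits the size of the multiplier. To transfer dissipation from one boundary value to the other, we define
$$S(x,y)=\begin{cases}\dfrac2\pi\,\big(\log r^2+1-r^2\big),&r<1,\\[1mm]0,&r\ge1,\end{cases}\qquad L(w)=\int_\Delta S(x,y)\,m(x)\,p(y)\,d\Delta.\tag{12}$$
We also write $s(y)=S(0,y)$ and
$$\Theta(f)=\frac4\pi\int_{\Delta\cap\{r<1\}}f(x)f(y)\,d\Delta.$$
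For polynomial vector fields, as in [1], Green's theorem relates only line integrals and double integrals. The singularity of $S$ adds a point value.

**Lemma 4 (Green's theorem with a corner term).** *For all $w\in\mathcal B$,*
$$\begin{aligned}\dot L={}&p(0)^2-m(0)^2-\Theta(p)+\Theta(m)-p'(0)\int sp+m'(0)\int sm\\&-\int_\Delta S(x,y)\,m(x)\gamma(y)p(y)\,d\Delta.\end{aligned}$$

*Proof.* Since $S$ is symmetric and $\mathcal Aw=(p'',-m''-\gamma p)^T$, it suffices to show that every scalar $f\in\mathcal H^2$ satisfies
$$\int_\Delta S(x,y)f''(x)f(y)\,d\Delta=f(0)^2-\Theta(f)-f'(0)\int sf.\tag{13}$$
Both sides are continuous on $\mathcal H^2$, so we may take $f$ smooth. With $F(x,y)=f(x)f(y)$, the left side equals $\frac12\int_\Delta S\,\nabla^2F$.

Apply Green's second identity on $\Delta\cap\{\epsilon<r<1\}$. There $\nabla^2S=-8/\pi$, so the interior term tends to $-2\Theta(f)$. On $r=1$, both $S$ and $\nabla S$ vanish. On the axes the normal derivative of $S$ vanishes, and the two edges together contribute $-2f'(0)\int sf$ in the limit. The arc $r=\epsilon$ contributes
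$$\int_{r=\epsilon}(F\,\partial_rS-S\,\partial_rF)=F(0,0)\cdot\frac4{\pi\epsilon}\cdot\frac{\pi\epsilon}2+o(1)=2f(0)^2+o(1).$$
Letting $\epsilon\to0$ and dividing by two gives (13). ∎

Given $\kappa,\eta\in\mathbb R$, set
$$\sigma=\gamma_0+2\kappa,\qquad q(x)=\int_x^1\Big(\frac\sigma2-\frac\gamma4\Big),\qquad h=\frac\sigma2-\frac{3\gamma}4,\qquad V_0=E-M_{q,h}-\eta L.$$
Then $q(0)=\kappa$, $h-q'=\sigma-\gamma$ and $h+3q'=-\sigma$. Combine (11) with Lemmas 3 and 4, and eliminate $w'(0)$ by (2). For any $\delta$ we obtain
$$\begin{aligned}\dot V_0+2\delta V_0={}&-(\sigma-\delta)\|w\|^2-(c-\eta-\kappa)\,m(0)^2-(b+\eta-\kappa)\,p(0)^2\\&+w(0)^T\mathcal Gw+\langle\mathcal C_0w,w\rangle,\end{aligned}\tag{14}$$
where $\mathcal G:\mathcal L_2\to\mathbb R^2$ is bounded and $\mathcal C_0$ is compact and self-adjoint. Indeed, $s\in\mathcal L_2$, the values $z(0)$ and $z'(0)$ are bounded functionals of $m$, and all remaining terms have square-integrable kernels.

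The next lemma removes compact terms. It is a finite-rank version of Datko's integral solution of the Lyapunov equation [12].

**Lemma 5.** *Let $\delta<\omega^\star$, and let $V_0$ have the form (5) with $T=I$. Suppose that*
$$\dot V_0+2\delta V_0\le-3\epsilon\|w\|^2+\langle\mathcal Cw,w\rangle\quad\text{on }\mathcal B,$$
*where $\epsilon>0$ and $\mathcal C$ is compact and self-adjoint. Then there are finitely many polynomial vectors $g_i$ such that $V=V_0+\sum_i\langle g_i,w\rangle^2$ certifies the rate $\delta$.*

*Proof.* By the spectral theorem and the density of $\mathcal B^*$, there are finitely many $f_j\in\mathcal B^*$ with
$$\langle\mathcal Cw,w\rangle\le\epsilon\|w\|^2+\sum_j\langle f_j,w\rangle^2.$$
For $g\in\mathcal B^*$, adding $\langle g,w\rangle^2$ to $V$ adds to $\dot V+2\delta V$ the bounded quadratic form
$$\Psi_g(w)=2\langle g,w\rangle\langle(\mathcal A^*+\delta)g,w\rangle.$$
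The map $g\mapsto\Psi_g$ is continuous from the graph norm of $\mathcal A^*$ to the norm of quadratic forms on $\mathcal L_2$.

The curve $f_j(t)=e^{t(\mathcal A^*+\delta)}f_j$ is continuous in the graph norm. It decays exponentially in that norm because $\delta<\omega^\star$. Since $\Psi_{f_j(t)}(w)=\frac d{dt}\langle f_j(t),w\rangle^2$, we have the norm-convergent integral
$$\int_0^\infty\Psi_{f_j(t)}\,dt=-\langle f_j,\cdot\rangle^2.$$

Approximate these integrals by finite Riemann sums. Each term has the form $\Psi_g$, because $a\Psi_g=\Psi_{\sqrt a\,g}$ for $a>0$. Moreover, the polynomials in $\mathcal B^*$ are dense in $\mathcal B^*$: approximate in $\mathcal H^2$, then restore the boundary values by cubic Hermite interpolation. We thus obtain polynomials $g_i\in\mathcal B^*$ with
$$\sum_i\Psi_{g_i}(w)\le\epsilon\|w\|^2-\sum_j\langle f_j,w\rangle^2.$$
It follows that $\dot V+2\delta V\le-\epsilon\|w\|^2$ on $\mathcal B$.

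Integrating along solutions, and using $\delta<\omega^\star$ and the density of $\mathcal B$, we get
$$V(w)\ge\epsilon\int_0^\infty e^{2\delta t}\|e^{t\mathcal A}w\|^2dt>0,\qquad 0\ne w\in\mathcal L_2.$$
So $\mathcal P$ is non-negative and injective. Being the identity plus a compact operator, it is invertible, which gives the first inequality in (6). ∎

**Theorem 2.** *For the system (1)–(3) the following hold.*

*(a) If $\eta\in\mathbb R$, $\delta<\omega^\star$ and $\delta<\gamma_0+2\min\{c-\eta,b+\eta\}$, then $\delta$ is certified by $W-\eta L$ for some polynomial functional $W$ with $T=I$.*

*(b) $\omega^\star\le\omega_\infty$.*

*Proof.* (a) Choose $\kappa<\min\{c-\eta,b+\eta\}$ with $\sigma=\gamma_0+2\kappa>\delta$. The two boundary squares in (14) have negative coefficients. By Young's inequality they absorb $w(0)^T\mathcal Gw$ at the cost of a multiple of $|\mathcal Gw|^2$, which is a compact form. Lemma 5 now applies.

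(b) Suppose that $\omega_\infty<\delta<\omega^\star$. Take $\eta=(c-b)/2$, and choose $\kappa>(b+c)/2$ with $\sigma<\delta$. The first three terms of (14) now have positive coefficients. Young's inequality gives $\dot V_0+2\delta V_0\ge-\langle\mathcal Cw,w\rangle$ with $\mathcal C$ compact. Integration along solutions yields
$$V_0(w)\le\int_0^\infty e^{2\delta t}\langle\mathcal Ce^{t\mathcal A}w,e^{t\mathcal A}w\rangle\,dt,\qquad w\in\mathcal L_2.$$
Along a weakly null sequence of unit vectors, the left side tends to $\frac12$. The right side tends to $0$ by dominated convergence, which is a contradiction. ∎

## V. MAIN RESULT

The bounds of Sections III and IV coincide.

**Theorem 3.** *Consider the beam (1)–(3), hinged or clamped, with $b,c\ge0$ and polynomial $\gamma$.*

*(i) The supremum of the rates certified by polynomial functionals is*
$$\delta_{\rm poly}=\min\Big\{\omega^\star,\ \ 2\min\{b,c\}+\tfrac12\int_0^1\gamma\Big\}.$$

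*(ii) For $0\le\ell<\infty$, the supremum of the rates certified by functionals (5) with corner index at most $\ell$ is*
$$\delta_\ell=\min\Big\{\omega^\star,\ \ 2\min\{b,c\}+\tfrac12\int_0^1\gamma+\frac\pi2\,\ell\Big\}.$$

*(iii) Every $\delta<\omega^\star$ is certified by $W-\frac{c-b}2L$ for some polynomial functional $W$, where $L$ is the fixed functional (12).*

*Proof.* The upper bounds in (i) and (ii) follow from Theorem 1 and the inequality $\delta\le\omega^\star$ for certified rates.

For the lower bounds, take
$$\eta=\operatorname{sign}(c-b)\,\min\Big\{\frac{\pi\ell}4,\frac{|c-b|}2\Big\}.$$
Then $\gamma_0+2\min\{c-\eta,b+\eta\}=\min\{\omega_{\rm p}+\pi\ell/2,\ \omega_\infty\}$. By both parts of Theorem 2, every $\delta<\min\{\omega^\star,\omega_{\rm p}+\pi\ell/2\}$ is certified by some $V=W-\eta L$ with $W$ polynomial and $T=I$.

For this functional $K_{12}+\eta S$ is bounded, so $\ell(V)=4|\eta|/\pi\le\ell$. This proves (ii). Taking $\ell=0$ gives $\eta=0$ and proves (i). Taking $\ell=2|c-b|/\pi$ proves (iii). ∎

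When the moment damper dominates, a positive rate can be certified without the finite-rank correction. Write $M=M_{1-x,\,1}$. For $\gamma=0$, Lemma 3 reduces to
$$\dot M=2\|w\|^2-|w(0)|^2-\nu p'(0)\int(1-x)p+\big(2z'(0)+z(0)\big)m'(0)+z'(0)m(0).\tag{15}$$

**Theorem 4.** *In (1)–(3), let $c>0$, $b\ge0$ and $\gamma\equiv-\lambda\le0$. Set*
$$\kappa=\frac c{3(1+c^2)},\qquad V=E-\kappa(M+L).$$
*Then $\frac12E\le V\le\frac32E$ on $\mathcal L_2$, and $\dot V\le-(\kappa-b-3\lambda)E$ on $\mathcal B$.*

*Proof.* We have $|z'(x)|\le\|m\|$ and $|z(x)|\le(1-x)\|m\|$. Direct integration and the Cauchy–Schwarz inequality give
$$\int_\Delta S^2=\frac5{6\pi},\qquad\|s\|^2=\frac{896}{45\pi^2}<1.421^2,\qquad|\Theta(f)|\le\frac2{\sqrt\pi}\|f\|^2.$$
Hence $|M+L|\le(\sqrt3+1)\|m\|\|p\|\le3E$. Since $\kappa\le\frac16$, the bounds on $V$ follow.

Suppose first that $\lambda=0$. By (2), (15) and Lemma 4,
$$\dot M+\dot L=2\|w\|^2-2m(0)^2-\Theta(p)+\Theta(m)+m(0)X-b\,p(0)Y,$$
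where
$$X=z'(0)-c\int\big(s+\nu(1-x)\big)p,\qquad Y=2z'(0)+z(0)+\int sm.$$
The terms in $p(0)^2$ have cancelled. Since $\|s\|+1/\sqrt3<2$, we have $|X|\le\sqrt{1+4c^2}\,\|w\|$ and $|Y|\le5\|w\|$. In particular,
$$|m(0)X|\le\tfrac13\|w\|^2+\tfrac34(1+4c^2)\,m(0)^2.$$
As $2-2/\sqrt\pi-\frac13>\frac12$, we obtain
$$\dot M+\dot L\ge E-3(1+c^2)\,m(0)^2-5b|p(0)|\,\|w\|.$$
With (11) and the choice of $\kappa$, this gives
$$\dot V\le-\kappa E-b\,p(0)^2+5\kappa b|p(0)|\,\|w\|\le-\kappa E+\tfrac{25}2\kappa^2bE\le-(\kappa-b)E.$$

For $\lambda>0$, $\dot V$ contains the additional term $\lambda\langle\mathcal Pw,(0,p)^T\rangle$. This is at most $3\lambda E$ because $\|\mathcal P\|\le\frac32$. ∎

### A. Examples

Table I lists the conclusions for the systems of Section II. Every entry is derived below.

| System | True rate | $\delta_{\rm poly}$ |
|---|---|---|
| Example 1, $b=c$ | $\omega^\star$ | $\omega^\star$ |
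| Example 1, $b/c\ne1$ fixed, $b+c$ small | $b+c+O((b+c)^2)$ | $2\min\{b,c\}$ |
| Example 2 | positive | $0$ |
| Example 3, under (16) | positive | $2b-\lambda/2<0$ |

*Table I. True decay rates and suprema of the rates certified by polynomial functionals.*

*Example 1:* If $b=c$, then $\omega_{\rm p}=\omega_\infty\ge\omega^\star$. Polynomial functionals therefore lose nothing for the beam tested in [1]. For other ratios we use the following estimate, proved in the Appendix.

**Lemma 6.** *For the hinged beam with $\gamma=0$, $\omega^\star=b+c+O((b+c)^2)$ as $b+c\to0$.*

As the gains $b,c$ tend to zero with a fixed ratio, Theorem 3 gives
$$\frac{\delta_{\rm poly}}{\omega^\star}\to\frac{2\min\{b,c\}}{b+c}.$$
Thus $b=c$ is the only ray of gains along which the polynomial class is always lossless.

*Example 2:* Here $z$ is the displacement $v$, and the functional of Theorem 4 is
$$\begin{aligned}V={}&\frac12\int(v_{xx}^2+v_t^2)\,dx-\kappa\int\big(2(1-x)v_x+v\big)v_t\,dx\\&-\frac{2\kappa}\pi\int_{\Delta\cap\{r<1\}}\big(\log r^2+1-r^2\big)\,v_{xx}(x)\,v_t(y)\,d\Delta.\end{aligned}$$
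It certifies the rate $\kappa/3$, and so gives a direct Lyapunov proof of the stability theorem of [7]. By Theorem 1, every certificate (5) of a rate $\delta>0$ has $\ell(V)\ge2\delta/\pi$. In particular, the SDP of [1] is infeasible for this beam at every degree and every $\delta>0$.

This also explains the difficulty reported in [7]. No functional $G$ of the form (5) with a bounded kernel can satisfy a multiplier estimate
$$\dot G\ge\|w\|^2-C\,m(0)^2\quad\text{on }\mathcal B.$$
Otherwise $aE-G$, for a large constant $a$, would certify a positive rate with corner index zero.

*Example 3:* Suppose that
$$4b<\lambda,\qquad b+3\lambda<\frac c{3(1+c^2)}.\tag{16}$$
By Theorem 4 the beam is exponentially stable, while $\omega_{\rm p}=2b-\lambda/2<0$. Hence no coercive functional (5) with a bounded kernel is even non-increasing along all solutions. The set of parameters $(b,c,\lambda)$ satisfying (16) has non-empty interior, so the failure is not confined to a borderline case.

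## VI. CONCLUSION

For a uniform beam with force and moment dampers at one end, we determined the supremum of the rates certified by polynomial Lyapunov functionals. It is limited by the smaller of the two boundary dissipation coefficients, whatever the degree. Among square-integrable kernels, exceeding this limit requires at least logarithmic growth at one corner, and one fixed logarithmic kernel suffices to approach the true rate.

We have not treated variable mass and stiffness, or networks of beams. It also remains to combine the corner identity of Lemma 4 with the slack integrals of [1] in a numerical implementation.

## APPENDIX

*Proof of Lemma 2.* The solutions of $J\psi''=-ik^2\psi$ are spanned by $\cos(kx)\zeta$, $\sin(kx)\zeta$ and $e^{\pm kx}\bar\zeta$. Put
$$\psi_n=\cos(k_nx)\zeta+\cos(k_n)\,e^{-k_n(1-x)}\bar\zeta.$$
This function satisfies (3), since $\cos k_n=0$ in the hinged case and $\sin k_n=-\cos k_n$ in the clamped case. With $\chi=(1-x^2)^2$, define
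$$\phi_n=\psi_n+\chi\rho_n,\qquad\rho_n=\frac1{k_n}\big(\alpha_n\sin(k_nx)\zeta+\beta_ne^{-k_nx}\bar\zeta\big).$$
Then $\phi_n$ also satisfies (3). Condition (2) becomes
$$i\alpha_n\zeta+\beta_n\big(i\bar\zeta-k_n^{-1}D\bar\zeta\big)=D\psi_n(0)-J\psi_n'(0).$$
The right side tends to $D\zeta$, and $\zeta,\bar\zeta$ are linearly independent. For large $n$ there is therefore a unique solution $(\alpha_n,\beta_n)$, and it is bounded in $n$. With this choice $\phi_n\in\mathcal B$.

(a) We have
$$\mathcal A\phi_n+ik_n^2\phi_n=J(2\chi'\rho_n'+\chi''\rho_n)-\Gamma\phi_n,$$
which is bounded. The two limits follow from the formula for $\phi_n$.

(b) We compare with the undamped beam, as in the Riesz basis method [8]. For $b=c=0$ and $\gamma=0$, the operator $\mathcal A$ is skew-adjoint with compact resolvent, so it has an orthonormal eigenbasis. Its kernel has dimension at most one. Its remaining eigenfunctions are
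$$\cos(kx)\zeta+\cos(k)\frac{\cosh(kx)}{\cosh k}\,\bar\zeta$$
and their conjugates, where $k>0$ solves $\cos k=0$ in the hinged case and $\tan k+\tanh k=0$ in the clamped case.

The $n$-th root differs from $k_n$ by an exponentially small amount, and $\|\psi_n\|^2=1+O(1/n)$. Hence $\phi_n$ is within $O(1/n)$ of the $n$-th normalized eigenfunction. For large $N$, the squared distances over $n\ge N$, conjugates included, sum to at most $\frac18$. Since $\mathcal B$ is dense, the finitely many remaining basis vectors can be approximated from $\mathcal B$ with total squared error at most $\frac18$.

(c) For $0<\epsilon\le1$ and $0\le x\le1$, summing a geometric series gives
$$\sum_{n\ge N}e^{-\epsilon k_n}\cos(k_nx)=\operatorname{Re}\frac{e^{-k_N(\epsilon-ix)}}{1-e^{-\pi(\epsilon-ix)}}=\operatorname{Re}\frac1{\pi(\epsilon-ix)}+O(1)=\Pi_\epsilon(x)+O(1).$$
The sum $\sum_{n\ge N}\cos(k_n)e^{-k_n(\epsilon+1-x)}$ is either zero or alternating with terms of decreasing size, so it is bounded by $1$.

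Each of the two families $(e^{ik_nx})_n$ and $(e^{-ik_nx})_n$ is orthogonal on $[-1,1]$, and $(\alpha_n/k_n)_n$ is square summable. So the sine terms of $\rho_n$ contribute a function bounded in $\mathcal L_2$ uniformly in $\epsilon$. Finally, $\|k_n^{-1}e^{-k_nx}\|\le k_n^{-3/2}$, which is summable. ∎

*Proof of Lemma 3.* The function $z$ associated with $\partial_tm=p''$ is $p+\nu(1-x)p'(0)$. Therefore
$$\dot M_{q,h}=\int(2qp'p+hp^2)+\nu p'(0)\int\big((1-x)h-2q\big)p-\int gm''-\int\gamma gp.$$
The first integral equals $-q(0)p(0)^2+\int(h-q')p^2$.

We have $g(1)=0$ and $g'=2qm+u$. Also $u(1)m(1)=0$, since $m(1)=0$ in the hinged case and $u(1)=0$ in the clamped case. Two integrations by parts give
$$-\int gm''=g(0)m'(0)-q(0)m(0)^2-\int q'm^2-u(0)m(0)-\int u'm.$$
Substituting $u'=(2q'+h)m+2(q''+h')z'+h''z$ gives the identity. ∎

*Proof of Lemma 6.* Let $\beta=b+c$. Theorem 2(b) gives $\omega^\star\le\beta$, so we need only a lower bound.

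Write $f_j$ for the coefficients of a scalar function $f$ in the orthonormal basis $\sqrt2\cos(k_jx)$, $j\ge1$. Then $\Theta(f)=\sum_{j,n}\theta_{jn}f_jf_n$, where $(\theta_{jn})$ is symmetric and square summable. Define
$$L_1(w)=-2\sum_{j,n}\frac{\theta_{jn}}{k_j^2+k_n^2}\,m_jp_n.$$
The coefficients of this form are absolutely summable by the Cauchy–Schwarz inequality.

If $f\in\mathcal H^2$ and $f(1)=0$, then $(f'')_j=-k_j^2f_j-\sqrt2f'(0)$. By (2), $|w'(0)|\le\beta|w(0)|$. The symmetry of $(\theta_{jn})$ then gives
$$\dot L_1=\Theta(p)-\Theta(m)+O(\beta|w(0)|\,\|w\|).$$
Using Lemma 4, and (15) with $z'(0)=0$, we obtain
$$\begin{aligned}\dot L+\dot L_1&=p(0)^2-m(0)^2+O(\beta|w(0)|\,\|w\|),\\ \dot M&=2\|w\|^2-|w(0)|^2+O(\beta|w(0)|\,\|w\|),\end{aligned}$$
with absolute implied constants.

Now let
$$V=E-\Big(\frac\beta2-\beta^2\Big)M-\frac{c-b}2\,(L+L_1).$$
Then $V=(1+O(\beta))E$, and by (11)
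$$\dot V\le-(\beta-2\beta^2)\|w\|^2-\beta^2|w(0)|^2+C\beta^2|w(0)|\,\|w\|\le-\big(\beta-O(\beta^2)\big)\|w\|^2.$$
Hence $V$ certifies a rate $\beta-O(\beta^2)$ when $\beta$ is small. ∎
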